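\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\btX}{\tilde{\mathbf{X}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Sparse Channel Coding by Greedy Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the sparse channel coding theorem of Feizi, M\'edard and Effros. The theorem gives a rate that can be reached on a high-SNR Gaussian channel by running one compressive sensing decoder and one low-dimensional maximum likelihood decoder. We replace the random codebook by two greedy packings, one of sparsity patterns and one of points in the subspace of each pattern. Decoding then succeeds whenever the noise satisfies two norm bounds, so the only probabilistic step is Chebyshev's inequality. The proof makes no assumption on the distribution of the reconstruction error. It holds at an explicit SNR that does not grow with the block length, and it bounds the error probability of every message.
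\end{abstract}

\section{Introduction}

Feizi, M\'edard and Effros \cite{fme} proposed compressive sensing as a way to give up rate in exchange for easier decoding. Their source coding theorems are direct applications of noiseless sparse recovery. The theorem that needs a substantial argument, and the subject of this paper, is their \textit{Sparse Channel Coding} theorem \cite[Theorem 6]{fme}. There, a message is a $k$-sparse vector of length $n$, and its image under an $m\times n$ matrix is sent over a Gaussian channel. The receiver finds the sparsity pattern by convex optimization, and is left with a search in $k$ dimensions instead of $m$.

The argument in \cite{fme} draws a Gaussian codebook. It then estimates the probabilities of a power violation, of a wrong decision in each coordinate, and of confusion with each competing codeword. For the coordinate decisions, it supposes that the reconstruction error is evenly spread and treats it as Gaussian, although the recovery guarantee only bounds its norm. It also chooses the SNR after the block length, because every coordinate must be classified correctly.

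Our proof needs none of these estimates. We keep the non-zero coordinates away from zero, so the norm bound alone limits the \emph{number} of wrong decisions. We keep the sparsity patterns far apart, so these few mistakes do no harm. Once the pattern is known, only $k$ dimensions of the noise matter, and a plain sphere packing has enough points.

Some related work should be credited. The two-layer structure and the threshold test come from \cite{fme}, which also remarks that using fewer patterns should lower the required SNR. Reference \cite{bj} used an outer code to remove a small fraction of mistakes from sparse superposition codes. References \cite{asz} and \cite{rg} showed that a constant SNR suffices to recover most of a sparsity pattern. Refitting the observation on a selected support is familiar from the Gauss--Dantzig selector \cite{dantzig}. Greedy packing is due to Gilbert \cite{gilbert}, and was applied to the Gaussian channel in \cite{shannon}. Reference \cite{hms} used random matrix theory to find achievable rates when both the pattern and the values carry information, without restricting the decoder. Our contribution is to combine the elementary tools above into a complete proof of the theorem. We know of no earlier proof of it besides the argument in \cite{fme}.

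Section \ref{sec:background} states the facts we use. Section \ref{sec:channel} gives the theorem and its proof.

\section{Technical Background and Prior Work}\label{sec:background}

In this section, we recall the parameters that appear in the theorem and two textbook counting bounds. Logarithms are to base $2$, $\|\cdot\|$ is the Euclidean norm, and $H_b$ is the binary entropy function.

\subsection{Compressive Sensing Background}

A vector in $\mathbb{R}^n$ is $k$-sparse if it has at most $k$ non-zero coordinates. Put $\alpha=k/n$. Let $\Phi$ be an $m\times n$ matrix with $m<n$. Its restricted isometry constant $\delta_s$ is the least number such that
\begin{equation}\label{eq:rip}
(1-\delta_s)\|\bV\|^2\leq\|\Phi\bV\|^2\leq(1+\delta_s)\|\bV\|^2
\end{equation}
for all $s$-sparse $\bV$. As in \cite{fme}, we assume
\begin{equation}\label{eq:cond}
\delta_{3k}+3\delta_{4k}<2.
\end{equation}
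The compressive sensing decoder is the convex program
\begin{equation}\label{eq:cs}
\min\ \|\bV\|_1\quad\text{subject to}\quad\|\bY-\Phi\bV\|\leq\epsilon,
\end{equation}
whose complexity is written $CX_{cs}^{noisy}(m,n)$.

Reference \cite[Theorem 1]{crt} showed that under (\ref{eq:cond}) there is a constant $\beta$, depending only on the restricted isometry constants, with the following property. If $\bY=\Phi\bX+\bZ$, where $\bX$ is $k$-sparse and $\|\bZ\|\leq\epsilon$, then every solution $\btX$ of (\ref{eq:cs}) satisfies
\begin{equation}\label{eq:beta}
\|\btX-\bX\|\leq\beta\epsilon.
\end{equation}
This is how the parameter $\beta$ in the theorem is defined. Any constant with this property may be used below.

\subsection{Counting Background}

The distance between two subsets $S,T$ of $\{1,\dots,n\}$ is the size $|S\triangle T|$ of their symmetric difference. For $0<k<n$ and $0<p<1/2$, we have \cite[Ch.~10, \S11]{ms}
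\begin{equation}\label{eq:count}
\binom{n}{k}\geq\frac{2^{nH_b(\alpha)}}{\sqrt{8k}},\qquad
\sum_{j\leq pn}\binom{n}{j}\leq2^{nH_b(p)}.
\end{equation}

\section{Greedy Packing and Channel Coding}\label{sec:channel}

Consider the channel $\bY=\bW+\bZ$ in $\mathbb{R}^m$, where $\bZ$ has i.i.d.\ $\mathcal{N}(0,N)$ coordinates and the input power is at most $P$. Its capacity is $C=\frac12\log(1+P/N)$. Reference \cite{fme} uses the slightly smaller high-SNR value $\frac12\log(P/N)$, which is therefore also covered.

We write the structure of the scheme of \cite{fme} into the definition. Thus the complexity claim is about this scheme, and cannot be met by substituting some unrelated fast code.

\begin{defn}\label{def:code}
A $(2^{mR},m)$ sparse channel code for $\Phi$ consists of the following:
\begin{itemize}
\item Encoding process: each of at least $2^{mR}$ messages has a codeword $\bW=\Phi\bX$, with $\bX$ $k$-sparse and $\|\bW\|^2\leq mP$.
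\item Decoding process: the receiver solves (\ref{eq:cs}) once. It then runs one maximum likelihood decoder in $k$ dimensions, on at most $2^{kC}$ codewords, at cost $CX_{ml}(k)$. Passing from the first step to the second takes $O(mn)$ operations.
\end{itemize}
The last cost is that of one multiplication by $\Phi$, and is counted with the convex program. The decoding complexity is thus $CX_{ml}(k)+CX_{cs}^{noisy}(m,n)$.
\end{defn}

\begin{thm}[{cf.\ \cite[Theorem 6]{fme}}]\label{thm:main}
Let $\Phi$ satisfy (\ref{eq:cond}) with $k\geq120$. Suppose the SNR is high enough that $\theta=3200\beta^2N/P$ satisfies
\begin{equation}\label{eq:snr}
\theta\leq1\quad\text{and}\quad H_b(\theta\alpha)\leq\alpha/8.
\end{equation}
Then there is a $(2^{mR},m)$ sparse channel code with
\begin{equation}\label{eq:rate}
R=\frac{k}{m}C+\frac{n}{m}H_b(\alpha)+\frac{k}{2m}\log\frac{1}{\beta(1+\delta_k)},
\end{equation}
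in which every message has error probability at most $33/k$. In particular, as $k$ and $m$ grow, $R$ is achievable with decoding complexity $CX_{ml}(k)+CX_{cs}^{noisy}(m,n)$.
\end{thm}

Two remarks relate this statement to the one in \cite{fme}:
\begin{itemize}
\item Condition (\ref{eq:snr}) holds whenever $P/N$ exceeds a threshold that depends only on $\alpha$ and $\beta$. Hence one SNR serves all block lengths. Since $H_b(p)\leq p\log(e/p)$, the threshold is $O(\beta^2\log(1/\alpha))$. We have not optimized the constants.
\item Reference \cite{fme} defines $\beta$ by (\ref{eq:beta}), but its proof uses the same letter for the constant in the squared inequality. That reading puts $\beta^2$ in place of $\beta$ in (\ref{eq:rate}). We show below that $\beta>1$, so the theorem covers both readings.
\end{itemize}

\begin{proof}
We begin with two consequences of the hypotheses:
\begin{equation}\label{eq:slack}
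m\geq4k\quad\text{and}\quad\beta(1+\delta_k)\geq2.
\end{equation}
By (\ref{eq:cond}), $\delta_k\leq\delta_{4k}<1$. So any $4k$ or fewer columns of $\Phi$ are independent, which gives the first inequality. For the second, take a $k$-sparse unit vector $\bX$, and let $\bZ=-\Phi\bX/2$ and $\epsilon=\|\bZ\|$. The zero vector solves (\ref{eq:cs}), so (\ref{eq:beta}) gives $1\leq\beta\epsilon\leq\beta(1+\delta_k)/2$. In particular, $\alpha<1/4$, $\beta>1$ and $P/N>3200$.

The encoding part has two layers:
\begin{itemize}
\item \emph{Outer layer.} Let $\cF$ be a maximal family of $k$-subsets of $\{1,\dots,n\}$ with pairwise distances greater than $\theta k$. By maximality, the balls of radius $\theta k=\theta\alpha n$ around its members cover all $k$-subsets. Each ball has at most $2^{k/8}$ elements, by (\ref{eq:count}) and (\ref{eq:snr}). Since $\sqrt{8k}\leq2^{k/24}$ for $k\geq120$,
\[
|\cF|\geq2^{-k/8}\binom{n}{k}\geq2^{nH_b(\alpha)-k/6}.
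\]

\item \emph{Inner layer.} Put
\[
r=0.9\sqrt{mP},\quad a=\sqrt{\tfrac{mP}{200k}},\quad d=\tfrac94\sqrt{kN}.
\]
For $S\in\cF$, let $U_S$ be the $k$-dimensional space of vectors $\Phi\bX$ with $\bX$ supported in $S$. Take the ball of radius $r$ about the origin of $U_S$. Move each of its points $\Phi\bX$ by pushing every coefficient $X_j$, $j\in S$, a distance $a$ away from zero (count zero as positive). Call the resulting set $K_S$.

This map translates the $2^k$ pieces of the ball on which the signs are constant, and keeps them disjoint. So $K_S$ has the volume of the ball. By (\ref{eq:rip}), each point moves by at most $a\sqrt{2k}=0.1\sqrt{mP}$. So every point of $K_S$ meets the power constraint and has $|X_j|\geq a$ for all $j\in S$.

Choose a maximal subset of $K_S$ with pairwise distances at least $d$. The balls of radius $d$ around its points cover $K_S$. Comparing volumes, its size is at least
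\[
(r/d)^k\geq\big(0.8\sqrt{P/N}\big)^k\geq2^{k(C-1/3)},
\]
where we used $m\geq4k$ and $P/N>3200$. Keep $\lceil2^{k(C-1/3)}\rceil\leq2^{kC}$ of these points, and call them $\cC_S$.
\end{itemize}

A message is a pair $(S,\bW)$ with $S\in\cF$ and $\bW\in\cC_S$, and its codeword is $\bW$. The number of messages is at least $2^{nH_b(\alpha)+kC-k/2}$, which is at least $2^{mR}$ by (\ref{eq:slack}).

The decoding part has three steps:
\begin{itemize}
\item Solve (\ref{eq:cs}) with $\epsilon=\sqrt{2mN}$ to get $\btX$.
\item Form $T=\{j:|\tilde X_j|>a/2\}$, and look up the pattern $\hat S\in\cF$ within distance $\theta k/2$ of $T$. There is at most one.
\item Project $\bY$ orthogonally onto $U_{\hat S}$, and output the nearest point of $\cC_{\hat S}$. This is maximum likelihood decoding in $k$ dimensions.
\end{itemize}
If $\btX$ or $\hat S$ does not exist, declare an error. Each $\cC_S$ is stored in an orthonormal basis of $U_S$, so the threshold test, the lookup and the projection take $O(n+mk)$ operations. Hence Definition \ref{def:code} is satisfied.

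It remains to bound the error probability. Fix the message $(S,\bW)$, with $\bW=\Phi\bX$, and let $\bZ_S$ be the projection of the noise onto $U_S$. We claim that decoding is correct whenever
\begin{equation}\label{eq:good}
\|\bZ\|^2\leq2mN\quad\text{and}\quad\|\bZ_S\|^2\leq\tfrac54kN.
\end{equation}
Every $j\in S\triangle T$ has $|\tilde X_j-X_j|\geq a/2$. Thus the first bound and (\ref{eq:beta}) give
\[
|S\triangle T|\leq\frac{\|\btX-\bX\|^2}{(a/2)^2}\leq\frac{8\beta^2mN}{a^2}=\frac{\theta k}{2},
\]
so $\hat S=S$. The projection of $\bY$ is then $\bW+\bZ_S$, and the second bound gives $\|\bZ_S\|<d/2$. So $\bW$ is the unique nearest point of $\cC_S$, which proves the claim.

Finally, $\|\bZ\|^2/N$ and $\|\bZ_S\|^2/N$ are chi-square variables with means $m$ and $k$ and variances $2m$ and $2k$. By Chebyshev's inequality, (\ref{eq:good}) fails with probability at most $2/m+32/k\leq33/k$.
\end{proof}

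\textit{Remark:} As in \cite{fme}, the codebook is prepared in advance, and the receiver retrieves the codewords that belong to a pattern. Our lookup files each $\cC_S$ under at most $2^{k/8}$ keys $T$. Since $2^{k/8}<|\cC_S|$, this index has fewer entries than the codebook. One can also drop the extra keys and test each of the at most $2^{k/8}$ sets near $T$ for membership in $\cF$. That is exponentially fewer tests than the maximum likelihood step makes.

\section{Conclusions}

In this paper, we proved the sparse channel coding theorem of \cite{fme} with its stated rate and decoding complexity, for every matrix satisfying its restricted isometry condition. The code consists of two maximal packings. The outer one gives up $1/6$ of a bit per non-zero coordinate, and the inner one gives up $1/3$ of a bit. The last term of the stated rate always allows at least $1/2$ of a bit. This margin lets a count and a volume comparison replace both the random coding argument and the coordinatewise error analysis.

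\end{document}
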